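# Double-Auction Mechanisms with a Leading Supplier: A Short Proof of the Efficiency Bound for Linear Pay-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the double auction of Naveen and Sundaresan, in which a link-supplier bids first and the users respond. Their main theorem bounds the efficiency of a Stackelberg equilibrium when the user pay-offs are linear, the capacity is unlimited, and the link cost is strictly convex with zero marginal cost at the origin. For a quadratic cost the loss is 25%. We give a shorter proof. Each user pays exactly half of his benefit, so the supplier solves the social planner's problem with the benefits halved. A single inequality then evaluates both the equilibrium and the optimum. The proof covers every equilibrium, and the supplier's optimal bid is never computed. In the same setting we show that the efficiency is at least 3/4 whenever the marginal cost is convex. A separate argument extends the theorem, still for linear pay-offs, to a link of finite capacity.

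**Index Terms.** Network utility maximization, double auction, Stackelberg equilibrium, efficiency loss.

## I. Introduction

We consider a market in which several *users* buy bandwidth from a *link-supplier*. In mobile data offloading, the users are cellular operators and the supplier runs an access point. In network slicing, they are tenants and the supplier owns the physical network. Benefits and costs are private, so a *network-manager* must set rates and payments from bids alone. The question is how much social utility is lost when everyone bids strategically.

### A. Related Work

Kelly [3] showed that scalar bids support an optimal allocation when users take prices as given. Johari and Tsitsiklis [4], and Johari, Mannor and Tsitsiklis [5], bounded the loss caused by price-anticipating users. Iosifidis et al. [2] introduced the double auction studied here, for price-taking agents.

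Naveen and Sundaresan [1] proved that trade in this auction collapses when price-anticipating agents bid simultaneously. Their central result [1, Th. 4] is an efficiency bound for linear pay-offs when the supplier bids first. This is the theorem we reprove, and theirs is the only proof of it that we know.

Our argument draws on familiar ideas. Describing an equilibrium as the optimum of a modified social objective goes back to Hajek and Gopalakrishnan (see [4]), and is used for two-sided markets in [6]. Kuleshov and Wilfong [7] study a closely related model in which producers post linear price functions and consumers then choose quantities. The comparison of every user's slope with the largest slope already appears in [1, Lemma 3].

### B. Our Contributions

1. We give a two-step proof of [1, Th. 4] (Theorem 1). The proof in [1] is elementary, but it solves three problems in turn. The users' problem is solved through a fixed-point equation. The supplier's problem is solved by an exchange argument on bids followed by differentiation, and the result is converted back into payments and rates. The planner's problem is then solved separately. We replace the first stage by completing a square, and observe that the other two are *the same problem* at two values of a parameter.

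2. In the same setting, we obtain the constants for power-law costs by rescaling, and the bound 3/4 for every convex marginal cost (Corollary 1). The latter replaces a numerical minimization in [1].

3. For concave pay-offs and superlinear costs, we shorten the existence proof of [1, Th. 3] and remove one of its hypotheses (Theorem 2). For linear pay-offs, we carry out the finite-capacity case, which [1] says can be handled but omits (Theorem 3).

The first item does not depend on the other two.

### C. Paper Outline

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the appendices. Appendix A contains the entire proof of the main theorem.

## II. System Model

There are $M$ users and one link of capacity $C\in(0,\infty]$. User $m$ gains $U_m(x_m)$ from a rate $x_m\ge0$, and the supplier incurs a cost $V(y)$ for the total rate $y=\sum_m x_m$. These functions are strictly increasing and continuously differentiable on $[0,\infty)$. Each $U_m$ is concave, and $V$ is strictly convex. We write $v=V'$ and normalize $V(0)=0$. The social optimum solves

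**SYSTEM**
$$
\text{Maximize } \sum_m U_m(x_m)-V\Big(\sum_m x_m\Big)\quad\text{subject to } \mathbf x\ge\mathbf 0,\ \ \sum_m x_m\le C .
$$
Its objective is called the *social utility*.

User $m$ bids $p_m\ge0$, and the supplier bids $\boldsymbol\beta=(\beta_1,\dots,\beta_M)\ge\mathbf 0$. The manager solves

**NETWORK**
$$
\text{Maximize } \sum_m\Big(p_m\log x_m-\frac{y_m^2}{2\beta_m}\Big)\quad\text{subject to } 0\le x_m\le y_m,\ \ \sum_m y_m\le C .
$$
Let $\mu_m$ and $\lambda$ be the multipliers of $x_m\le y_m$ and of the capacity constraint. User $m$ pays $p_m$ and receives the rate
$$
x_m=p_m/\mu_m=\beta_m(\mu_m-\lambda). \tag{1}
$$
The supplier is paid $\sum_m\beta_m(\mu_m-\lambda)^2$.

As in [1, Sec. V], we take $C=\infty$, except in Section III-D and Appendix D. Then $\lambda=0$, and (1) gives $x_m=\sqrt{p_m\beta_m}$ and $\beta_m\mu_m^2=p_m$. The pay-offs of user $m$ and of the supplier are therefore
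$$
Q_m=U_m\big(\sqrt{p_m\beta_m}\big)-p_m,\qquad
Q_L=\sum_m p_m-V\Big(\sum_m\sqrt{p_m\beta_m}\Big). \tag{2}
$$
Following [1], these formulas also define the outcome when some bids are zero.

## III. Price-Anticipating Scenario – Stackelberg Formulation

The supplier announces $\boldsymbol\beta$, the users see it and bid, and the manager applies the rule above.

**Definition 1 (Stackelberg Equilibrium).** A Stackelberg equilibrium consists of a Nash equilibrium $\mathbf p^{\boldsymbol\beta}$ of the users' game for each $\boldsymbol\beta\ge\mathbf0$, together with a bid $\boldsymbol\beta^*$ that maximizes $Q_L(\boldsymbol\beta,\mathbf p^{\boldsymbol\beta})$. Its *efficiency* $\mathcal E$ is the social utility of the resulting rates divided by the optimal value of SYSTEM.

*Remark:* We recall from [1, Th. 2] why the order of bidding matters. Under simultaneous bidding, the supplier can collect $\sum_m p_m$ at no cost by choosing $\boldsymbol\beta=\mathbf0$. Hence all rates vanish at a Nash equilibrium, and so the users bid zero. Also $\boldsymbol\beta=\mathbf0$, since otherwise some user would gain by buying a small rate $\varepsilon$ for $\varepsilon^2/\beta_m$. Conversely, no agent gains by deviating alone from zero bids.

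### A. Lower Bound on Efficiency

Suppose that $v(0)=0$. For $c>0$ in the range of $v$, define
$$
H(c)=\frac{c\,v^{-1}(c/2)-V\big(v^{-1}(c/2)\big)}{c\,v^{-1}(c)-V\big(v^{-1}(c)\big)} .
$$

**Theorem 1 (Naveen and Sundaresan [1, Th. 4]).** *Let $C=\infty$, $v(0)=0$ and $U_m(x)=c_mx$ with $c_m>0$. Suppose that $c=\max_m c_m$ lies in the range of $v$. Then a Stackelberg equilibrium exists, and every Stackelberg equilibrium satisfies*
$$
\mathcal E=H(c)\ \ge\ \inf_{c'}H(c'),
$$
*where the infimum is over all $c'>0$ in the range of $v$.*

*Proof:* See Appendix A. ∎

*Remark:* The range condition is implicit in [1], where $v^{-1}(c)$ appears in the bound. If it fails, then $cy-V(y)$ is strictly increasing and SYSTEM has no solution. If several users share the largest slope, the equilibrium is not unique, and the theorem covers all the equilibria.

*Remark:* Consider parallel links $\ell$, each satisfying the hypotheses above. The pay-off of user $m$ is then $\sum_\ell(c_m\sqrt{p_{m\ell}\beta_{m\ell}}-p_{m\ell})$, so both the game and SYSTEM split across the links. Appendix A identifies the numerator and denominator of $H(c)$ as the equilibrium and optimal utilities on a link. Summing each over $\ell$ gives the multi-link bound in the supplement of [1].

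### B. Efficiency Bound for Example Link-Cost Functions

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*(a) If $V(y)=ay^n$ with $a>0$ and $n>1$, then*
$$
\mathcal E=\Big(\frac12\Big)^{\frac n{n-1}}\,\frac{2n-1}{n-1}.
$$
*In particular, $\mathcal E=3/4$ for a quadratic cost.*

*(b) If $v$ is convex, then $\mathcal E\ge3/4$.*

*Proof:* See Appendix B. ∎

Part (a) recovers the constants of [1]. Part (b) applies to $V(y)=e^{ay}-(ay+1)$ for every $a>0$. For this family, [1] reports numerically obtained bounds of $3/4$ when $a=1$ and $1/2$ when $a>1$.

### C. Non-Linear User Pay-offs

Treating the rates as the supplier's decision variables is also useful for general pay-offs.

**Theorem 2.** *Let $C=\infty$, and let $U_m$ and $V$ be as in Section II. The equilibrium rate vectors are exactly the maximizers over $\mathbf x\ge\mathbf0$ of*
$$
\frac12\sum_m x_mU_m'(x_m)-V\Big(\sum_m x_m\Big). \tag{3}
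$$
*If $V(y)/y\to\infty$ as $y\to\infty$, then a Stackelberg equilibrium exists.*

*Proof:* See Appendix C. ∎

The existence result [1, Th. 3] also requires $xU_m'(x)\to\infty$, which excludes $\log(1+x)$.

*Remark:* The bound $3/4$ for quadratic costs does not extend to all concave pay-offs. An equal-revenue demand curve, a standard worst case for monopoly pricing [8], shows this. Take one user with $U(0)=0$ and $U'(x)=1/\max\{1,x\}$, and let $V(y)=ay^2$ with $0<a\le1/4$. Then (3) equals $\frac12\min\{x,1\}-ax^2$, so the equilibrium has rate $1$ and social utility $1-a$. The rate $a^{-1/2}$ has social utility $\frac12\log(1/a)$. Hence $\mathcal E\le2/\log(1/a)$, which tends to $0$ as $a\to0$.

### D. Finite Link Capacity

A finite capacity couples the users through $\lambda$. It turns out that the supplier still collects at most half of their benefit, and this is enough.

**Theorem 3.** *Keep the hypotheses of Theorem 1, but let $C<\infty$. Put $\zeta_\theta=\min\{C,v^{-1}(\theta c)\}$ for $\theta\in\{\frac12,1\}$. Then a Stackelberg equilibrium exists, and every Stackelberg equilibrium satisfies*
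$$
\mathcal E=\frac{c\,\zeta_{1/2}-V(\zeta_{1/2})}{c\,\zeta_1-V(\zeta_1)}\ \ge\ H(c).
$$

*Proof:* See Appendix D. ∎

## IV. Conclusion

With linear user pay-offs, a supplier who bids first acts as a social planner who counts half of each user's benefit. The efficiency bound of Naveen and Sundaresan thus compares the solutions of one problem at the weights $1/2$ and $1$. The same description holds under a capacity constraint. For general concave pay-offs, no positive bound holds uniformly, even over quadratic costs.

## References

[1] K. P. Naveen and R. Sundaresan, "Double-auction mechanisms for resource trading markets," *IEEE/ACM Trans. Netw.*, vol. 29, no. 3, pp. 1210–1223, 2021. arXiv:1901.09418.

[2] G. Iosifidis, L. Gao, J. Huang, and L. Tassiulas, "A double-auction mechanism for mobile data-offloading markets," *IEEE/ACM Trans. Netw.*, vol. 23, no. 5, pp. 1634–1647, 2015.

[3] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, no. 1, pp. 33–37, 1997.

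[4] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, vol. 29, no. 3, pp. 407–435, 2004.

[5] R. Johari, S. Mannor, and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game: The case of elastic supply," *IEEE Trans. Autom. Control*, vol. 50, no. 11, pp. 1712–1724, 2005.

[6] M. Ndrio, K. Alshehri, and S. Bose, "A scalar-parameterized mechanism for two-sided markets," arXiv:2003.01206, 2020.

[7] V. Kuleshov and G. Wilfong, "The economic efficiency of simple pricing mechanisms in two-sided markets," manuscript; conference version in *Proc. WINE*, 2012.

[8] M. Kremer and C. M. Snyder, "Worst-case bounds on R&D and pricing distortions: Theory with an application assuming consumer values follow the world income distribution," NBER Working Paper 25119, 2018.

[9] S. P. Anderson and R. Renault, "Efficiency and surplus bounds in Cournot competition," *J. Econ. Theory*, vol. 113, no. 2, pp. 253–264, 2003.

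[10] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, pp. 520–534, 1965.

## Appendix A: Proof of Theorem 1

For $\theta\in\{\frac12,1\}$ and $\mathbf x\ge\mathbf0$, let
$$
W_\theta(\mathbf x)=\theta\sum_m c_mx_m-V(y),\qquad y=\sum_m x_m .
$$
The planner maximizes the social utility $W_1$.

*Step 1: The supplier maximizes $W_{1/2}$.* By (2),
$$
Q_m=\tfrac14c_m^2\beta_m-\Big(\sqrt{p_m}-\tfrac12c_m\sqrt{\beta_m}\Big)^2 .
$$
The unique best reply makes the square vanish, which gives $x_m=\frac12c_m\beta_m$ and $p_m=\frac12c_mx_m$. By the first equation, the supplier can induce any $\mathbf x\ge\mathbf0$. By the second, he then earns $W_{1/2}(\mathbf x)$. So the equilibrium rate vectors are exactly the maximizers of $W_{1/2}$.

*Step 2: One inequality for both problems.* Let $z_\theta=v^{-1}(\theta c)$. Since $c_m\le c$, and since $V$ lies above its tangent at $z_\theta$,
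$$
W_\theta(\mathbf x)\ \le\ \theta cy-V(y)\ \le\ \theta cz_\theta-V(z_\theta). \tag{4}
$$
By strict convexity, equality holds throughout exactly when $\sum_m c_mx_m=cy$ and $y=z_\theta$. Giving the whole rate $z_\theta$ to a user of slope $c$ achieves this. Hence $W_\theta$ has maximizers, and each of them has social utility $cz_\theta-V(z_\theta)$.

This value is positive, because $v<c$ on $[0,z_\theta)$ and $z_\theta>0$. Dividing the value at $\theta=\frac12$ by the value at $\theta=1$ gives $\mathcal E=H(c)$. ∎

## Appendix B: Proof of Corollary 1

(a) Let $t=2^{-1/(n-1)}$, so that $t^n=t/2$ and $W_{1/2}(t\mathbf x)=t^nW_1(\mathbf x)$. By Step 1 of Appendix A, each equilibrium rate vector is $t$ times a social optimum. Let $B$ and $K>0$ be the total benefit and the cost at that optimum. The function $s\mapsto sB-s^nK$ is maximal at $s=1$, so $B=nK$. Therefore
$$
\mathcal E=\frac{tB-t^nK}{B-K}=\frac t2\cdot\frac{2n-1}{n-1}.
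$$

(b) We combine the area interpretation in [1] with a standard curvature comparison (cf. [9]). With $z=v^{-1}(c/2)$, we have $H(c)=A_1/(A_1+A_2)$, where
$$
A_1=\int_0^z\big(c-v(y)\big)\,dy,\qquad A_2=\int_z^\infty\big(c-v(y)\big)^+dy .
$$
The convex function $v$ meets the line $cy/(2z)$ at $y=0$ and $y=z$. It therefore lies below this line on $[0,z]$ and above it on $[z,\infty)$. Hence $A_1\ge3cz/4$ and $A_2\le cz/4$, so $H(c)\ge3/4$. ∎

## Appendix C: Proof of Theorem 2

Since $U_m$ is concave and strictly increasing, $U_m'$ is positive and nonincreasing. If $\beta_m>0$, user $m$ chooses his rate to maximize the strictly concave function $U_m(x)-x^2/\beta_m$. Its derivative is positive at $0$ and eventually negative. His unique best reply is thus characterized by
$$
\beta_m=\frac{2x_m}{U_m'(x_m)},\qquad p_m=\tfrac12x_mU_m'(x_m).
$$
These equations also describe the best reply $p_m=x_m=0$ to $\beta_m=0$. So the supplier can induce any $\mathbf x\ge\mathbf0$, and he then earns (3).

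The function (3) is continuous and is at most $\frac12y\max_mU_m'(0)-V(y)$. If $V(y)/y\to\infty$, this bound tends to $-\infty$ as $y\to\infty$, so (3) attains its maximum. ∎

## Appendix D: Proof of Theorem 3

Eliminating $\mu_m$ from (1) gives $x_m^2+\lambda\beta_mx_m=\beta_mp_m$, that is,
$$
x_m=\xi_m(p_m,\lambda):=\tfrac12\Big(\sqrt{\lambda^2\beta_m^2+4\beta_mp_m}-\lambda\beta_m\Big).
$$
If $\beta_mp_m>0$, then $\xi_m$ is convex in $\lambda$ and decreases strictly to $0$. Otherwise it vanishes for all $\lambda$. By complementary slackness, $\lambda$ is the least nonnegative number with $\sum_m\xi_m(p_m,\lambda)\le C$.

The supplier is paid $s_m=p_m-\lambda x_m$ for serving user $m$, and $s_m=x_m^2/\beta_m$ when $\beta_m>0$. As before, these formulas also define the outcome at zero bids.

*Step 1: At every equilibrium of the users, $Q_L\le W_{1/2}(\mathbf x)$.* It suffices to show that $s_m\le\frac12c_mx_m$. If $x_m=0$, then the user bids zero and $s_m=0$.

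Otherwise, let $0<t<1$ and consider the lower bid $t\lambda x_m+t^2s_m$. At the old price $\lambda$ this bid buys $tx_m$, and the total rate remains feasible. So the new price is at most $\lambda$, and the user's new rate is at least $tx_m$. The deviation is not profitable, hence
$$
(c_m-\lambda)x_m-s_m\ \ge\ t(c_m-\lambda)x_m-t^2s_m .
$$
This gives $(1+t)s_m\le(c_m-\lambda)x_m\le c_mx_m$. Now let $t\uparrow1$.

*Step 2: The supplier can earn the feasible maximum of $W_{1/2}$.* On $[0,C]$, the function $\theta cy-V(y)$ has the unique maximizer $\zeta_\theta$. Thus (4) and its equality conditions hold for feasible $\mathbf x$, with $\zeta_\theta$ in place of $z_\theta$.

Assume $c_1=c$, write $\zeta=\zeta_{1/2}$, and let the supplier bid $(2\zeta/c,0,\dots,0)$. Users $m\ne1$ receive nothing and bid zero. User 1 obtains
$$
cx_1-p_1=\frac{c\zeta}{2}-\frac{c}{2\zeta}(x_1-\zeta)^2-\lambda x_1 .
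$$
This is at most $c\zeta/2$, with equality exactly when $x_1=\zeta$ and $\lambda=0$. Since $\zeta\le C$, that happens precisely for the bid $p_1=c\zeta/2$. The supplier then earns $c\zeta/2-V(\zeta)$, the feasible maximum of $W_{1/2}$.

*Step 3: Efficiency.* By Steps 1 and 2, the rates at any Stackelberg equilibrium maximize $W_{1/2}$ over the feasible set. Their social utility is therefore $c\zeta_{1/2}-V(\zeta_{1/2})$, while the optimum is $c\zeta_1-V(\zeta_1)$.

If $C\le v^{-1}(c/2)$, the ratio is $1\ge H(c)$. Otherwise its numerator is that of $H(c)$, and its denominator is no larger than that of $H(c)$.

*Step 4: Existence.* The bid in Step 2 is optimal whichever equilibria the users select. It remains to show that the users' game has an equilibrium for every $\boldsymbol\beta$. As in [5], we use Rosen's theorem [10, Th. 1]. It states that a game with finitely many players has a pure Nash equilibrium if the strategy sets are nonempty compact convex subsets of Euclidean spaces, and each pay-off is jointly continuous and concave in the player's own strategy.

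A bid above $c_mC$ is worse than bidding zero, so we may restrict $p_m$ to $[0,c_mC]$.

The rates are continuous in $\mathbf p$. At a point where some $\beta_mp_m>0$, the jointly continuous function $\sum_m\xi_m$ is strictly decreasing in $\lambda$, so the price, and hence the rates, are continuous there. At any other point, continuity follows from $0\le x_m\le\sqrt{\beta_mp_m}$.

Finally, we check that $x_m$ is concave in $p_m$. This is trivial if $\beta_m=0$. Otherwise fix the other bids and put $g(\lambda)=\sum_{i\ne m}\xi_i(p_i,\lambda)$. If $g\equiv0$, then $x_m=\min\{C,\sqrt{\beta_mp_m}\}$, which is concave. If not, then $g$ is positive and decreases strictly to $0$. Hence $x_m<C$ and $\lambda=\Lambda(x_m)$, where
$$
\Lambda(x)=\min\{\lambda\ge0:\ x+g(\lambda)\le C\},\qquad 0\le x<C .
$$
The function $\Lambda$ is nonnegative and nondecreasing. It is convex because the convexity of $g$ makes its epigraph convex. Thus $p_m=x_m\Lambda(x_m)+x_m^2/\beta_m$ is a convex, strictly increasing function of $x_m$, and its inverse is concave. Rosen's theorem now applies. ∎
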